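\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KPW}{\mathcal{KP}W}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hnu}{\hat\nu}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\bd}{\bar d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Rates for the Kernel Projected Wasserstein Distance\\
under a Poincar\'e Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel projected Wasserstein distance compares two distributions after mapping them
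to $\R^d$ by the most discriminating function in the unit ball of a vector-valued
reproducing kernel Hilbert space. Under Poincar\'e inequalities, Wang, Gao and Xie bound
its empirical version of order $p$ by $N^{-1/(2p)}$ when $p>1$ and $d<2p$, where $N$ is
the sample size. We show that the same hypotheses give a polynomially faster rate for all
such $p$ and $d$, and we determine the optimal rate up to a constant that does not depend
on the dimension of the data. For the quadratic cost, $N^{-1/4}$ is replaced by $N^{-2/7}$
if $d=3$ and by $N^{-1/3}$ if $d\le2$. Matching lower bounds hold for the Gaussian kernel
and apply to every estimator.
\end{abstract}

\section{INTRODUCTION}

Many non-parametric two-sample tests compute a distance between two empirical
distributions and reject when it exceeds a threshold. The sampling error of the distance
dictates the threshold, and hence the size of the differences that the test can detect.
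For the Wasserstein distance this error decays very slowly when the data dimension $D$ is
large \cite{FG,WB}.

Wang, Gao and Xie \cite{WGX} introduced the \emph{kernel projected Wasserstein (KPW)
distance} to avoid this problem. It first maps the data to $\R^d$, with $d$ small, by a
function from a reproducing kernel Hilbert space (RKHS). Their main statistical result
\cite[Theorem~3]{WGX} assumes a bounded kernel, Lipschitz projectors, and Poincar\'e
inequalities for the distribution and for its projections. It states that, under the null
hypothesis and at a fixed confidence level,
\begin{equation}\label{eq:old}
\KPW(\hmu_n,\hnu_m)^{1/p}\lesssim N^{-1/((2p)\vee d)},\qquad N=n\wedge m,
\end{equation}
with logarithmic factors in borderline cases. The exponent $1/(2p)$ is optimal over all
distributions, as a two-point distribution shows. However, a two-point distribution
satisfies no Poincar\'e inequality, so this example says nothing about the class for
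which \eqref{eq:old} is stated.

In this paper we find the optimal rate for that class when $p>1$ and $d<2p$. These are
all the pairs $(p,d)$ for which the exponent in \eqref{eq:old} can be improved
(Remark~\ref{rem:rest}). Our contributions are as follows.
\begin{itemize}
\item We prove the rates in Table~\ref{tab}, with deviation bounds and explicit dependence
on the Poincar\'e constant. They need only a kernel that is bounded on the diagonal and
the projection Poincar\'e inequality, and they hold under both hypotheses.
\item We prove matching minimax lower bounds, using distributions and a Gaussian kernel
that satisfy every assumption of \cite[Theorem~3]{WGX}. No logarithmic gap remains.
\item The main tool is a multiscale transport inequality for measures on $\R^d$ that
satisfy only a global Poincar\'e inequality. It requires no density and no quantile
representation, and so covers vector-valued projections.
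\end{itemize}

\begin{table}[ht]
\centering
\caption{Rates for $\KPW^{1/p}$ when $p>1$, $d<2p$ and the Poincar\'e constant is fixed.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Range & Rate in \cite{WGX} & Optimal rate\\
\midrule
$d\ge2$, \ $p\le2$ & $N^{-1/(2p)}$ & $N^{-p/(2p+d(p-1))}$\\
$d\ge2$, \ $2\le p<d+2$ & $N^{-1/(2p)}$ & $N^{-(p+2)/(p(d+4))}$\\
$d=1$, \ $p<4$ & $N^{-1/(2p)}$ & $N^{-(p+2)/(6p)}$\\
$p\ge(d\vee2)+2$ & $N^{-1/(2p)}$ & $(\log N/N)^{1/p}$\\
\midrule
$p=2$, $d=3$ (the tests run in \cite{WGX}) & $N^{-1/4}$ & $N^{-2/7}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Related Work.}
The closest later result is that of Wang, Boedihardjo and Xie \cite{WBX}. For $d=1$ they
obtain the dimension-free rate $N^{-1/(2p)}$ for all distributions, building on
Boedihardjo \cite{Boe}, who also treats $d\ge2$ when $p=1$. Han, Rush and Wiesel
\cite{HRW} study unbounded distributions for $d=1$. None of these bounds is faster than
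$N^{-1/(2p)}$. For linear projections, Lin et al.\ \cite{Lin} give the model for
\eqref{eq:old}, with factors that grow with $D$. Faster rates are known for regular
measures on the line \cite{BL}, and for one-dimensional linear projections of log-concave
measures \cite{Nie,BM}; the latter bounds grow with the dimension or the rank of the
covariance. The Poincar\'e inequality is equivalent to a bound on the quadratic transport
cost by the $\chi^2$ divergence \cite{Jou,Liu}. It is used to localize dual potentials in
the estimation of transport maps \cite{HR,DNP}, and we borrow this idea. In particular,
the rate $N^{-2/(2+a)}$ in \cite[Theorem~1]{DNP}, for potentials with entropy exponent
$a$, has at $a=d/2$ the same exponent as our rate for the quadratic cost with
$d\in\{2,3\}$.

Our proofs use several other known ideas: multiscale decompositions \cite{FG,WB},
regularization by infimal convolution \cite{LL}, Gaussian perturbation as in PAC-Bayesian
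margin bounds \cite{LS,McA}, and covers built from perceptron updates \cite{Zha}. We share
one norm budget among all scales, in the spirit of Talagrand's ellipsoid theorem
\cite{Tal}. The lower bound for $p<2$ uses von Koch curves \cite{Ass} and was suggested by
Whitney's function that is not constant on a connected set of critical points \cite{Whi}.

Section~\ref{sec:setup} fixes notation, Section~\ref{sec:upper} presents the upper bounds,
Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:conc} concludes.
The proofs are in the appendices.

\section{PROBLEM SETUP}\label{sec:setup}

We observe independent i.i.d.\ samples of sizes $n$ and $m$ from distributions $\mu$ and
$\nu$ on a Borel set $\mathcal X\subseteq\R^D$, with empirical distributions $\hmu_n$ and
$\hnu_m$. The task is to test $H_0:\mu=\nu$ against $H_1:\mu\ne\nu$. As in \cite{WGX}, the
symbols $W$ and $\KPW$ denote costs, without the $p$-th root.

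\begin{definition}[Wasserstein Cost]
For distributions $P,Q$ on $\R^d$, let
$W(P,Q)=\min_\pi\int\|x-y\|^p\,\mathrm d\pi(x,y)$, where $\pi$ ranges over the couplings
of $P$ and $Q$ and the norm is Euclidean.
\end{definition}

Let $K:\mathcal X\times\mathcal X\to\R^{d\times d}$ be a positive semi-definite kernel and
$\HH$ its RKHS of $\R^d$-valued functions. Thus
$\langle f,K_xy\rangle_\HH=\langle f(x),y\rangle$, where $K_xy=K(\cdot,x)y$. We take
$\HH$ to be separable and its elements to be Borel, so that the suprema below are
measurable.

\begin{definition}[KPW Distance \cite{WGX}]
With $\F=\{f\in\HH:\|f\|_\HH\le1\}$ and $\#$ denoting push-forward,
\[
\KPW(\mu,\nu)=\sup_{f\in\F}W(f\#\mu,f\#\nu).
\]
\end{definition}

The function $\KPW^{1/p}$ is a supremum of pseudometrics and so satisfies the triangle
inequality. Except in Remark~\ref{rem:rest} we assume $p>1$ and $d<2p$, and we put
\begin{equation}\label{eq:exponents}
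q=\frac p{p-1},\qquad \bd=d\vee2,\qquad
s=\begin{cases}q&\text{if }p<2\text{ and }d\ge2,\\2&\text{otherwise,}\end{cases}
\qquad \gamma=\frac{p+s}{\bd+2s}.
\end{equation}
Since $\bd<2p$, we have $1/2<\gamma<p/\bd$. The symbols $\lesssim$, $\gtrsim$, $\asymp$,
$c$ and $C$ involve positive constants that depend only on $(p,d)$. We write $\BB$ for the
closed unit ball of $\R^d$, $Pu=\int u\,\mathrm dP$, and $G$ for a standard Gaussian
vector.

\section{PERFORMANCE GUARANTEES}\label{sec:upper}

We need only the diagonal part of the kernel assumption in \cite{WGX}.

\begin{assumption}\label{ass}
$K(x,x)\preceq BI_d$ for every $x\in\mathcal X$.
\end{assumption}

\begin{definition}[(Projection) Poincar\'e Inequality]
A distribution $P$ on a Euclidean space satisfies a Poincar\'e inequality with constant
$M$ if $\Var_P(u)\le M\,P\|\nabla u\|^2$ for all smooth bounded $u$ with bounded gradient.
A distribution $\mu$ satisfies a projection Poincar\'e inequality with constant $M$ if
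$f\#\mu$ satisfies a Poincar\'e inequality with constant $M$ for every $f\in\F$.
\end{definition}

\begin{remark}\label{rem:lip}
If $\mu$ has Poincar\'e constant $M$ and every $f\in\F$ is $L$-Lipschitz, then $\mu$ has
projection Poincar\'e constant $ML^2$. To see this, extend $f$ to $\R^D$ by Kirszbraun's
theorem and apply Lemma~\ref{lem:lip} to $u\circ f$.
\end{remark}

We write the projection Poincar\'e constant as $\kappa B$, enlarging it if necessary so
that $\kappa\ge1$. Replacing $K$ by $K/B$ divides $\F$ and $\KPW^{1/p}$ by $\sqrt B$ and
leaves $\kappa$ unchanged. It therefore suffices to treat $B=1$, in which case every
$f\in\F$ takes values in $\BB$.

We compare two distributions through discrete descriptions at many scales. For probability
vectors $a,b$, let
\[
\Delta(a,b)=\sum_y\frac{(a_y-b_y)^2}{a_y+b_y}\in[0,2],\qquad 0/0=0.
\]
This function is jointly convex. It is $3$-Lipschitz in each argument for the $\ell_1$
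norm, as its partial derivatives lie in $[-3,1]$.

\begin{definition}[Labelling]\label{def:label}
Let $r_0=1$, $0<r_1\le1/2$ and $r_{j+1}=r_j/2$ for $j\ge1$. A \emph{labelling} of two
distributions $P,Q$ on $\BB$ is a pair of laws $\PP_P,\PP_Q$ for
$(Z,(Y_j,\zeta_j)_{j\ge0})$, under which $Z\sim P$ and $Z\sim Q$ respectively. Under both
laws we require that $Y_0=0$ and $\zeta_0=0$, that $Y_j$ takes finitely many values in
$\BB$, that $\zeta_j$ is independent of $Z$, and that
\[
\|Y_j-Z\|\le r_j+\zeta_j .
\]
We allow two kinds. In a \emph{bounded} labelling, $\zeta_j=r_j$ for $j\ge1$, and we set
$\epsilon_j=0$. In a \emph{Gaussian} labelling, $\zeta_j$ has the law of $\sigma_j\|G\|$
for $j\ge1$, with $G$ in $\R^d$ and $0<\sigma_j\le r_j$, and we set
$\epsilon_j=r_j^p\exp(-r_j^2/(8\sigma_j^2))$.

For $j\ge1$, let $\Delta_j$ be the value of $\Delta$ on the two laws of $(Y_{j-1},Y_j)$.
Put $\epsilon_0=\Delta_0=0$ and $\delta_j=(\Delta_j\vee\Delta_{j+1})^{1/2}$.
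\end{definition}

\begin{lemma}[Multiscale Transport Inequality]\label{lem:transport}
For any labelling of $P,Q$, the cost $w=W(P,Q)$ satisfies
\begin{equation}\label{eq:transport}
w\lesssim\Gamma^p+\sum_{j\ge0}(v_j+\epsilon_j)\delta_j,\qquad
\Gamma=\sum_{j\ge0}r_j\delta_j^{2/(2\vee p)},
\end{equation}
for some numbers $0\le v_j\lesssim r_j^p$. If $P$ has Poincar\'e constant $\kappa$, these
numbers also satisfy
\begin{enumerate}
\item[(i)] $v_j\lesssim\sqrt\kappa\,w^{1/q}$ if $p\le2$;
\item[(ii)] $\sum_jr_j^{2-p}v_j^2\lesssim\kappa w$ if $p>2$;
\item[(iii)] $v_j\lesssim r_j^{2/p-1}(\kappa w)^{1/q}$ if $p<2$ and $d=1$.
\end{enumerate}
\end{lemma}

To construct labels, fix for each $j\ge1$ a maximal $r_j$-separated set
$\mathcal N_j\subset\BB$, so that $|\mathcal N_j|\le(3/r_j)^d$. For $z\in\R^d$, let
$[z]_j$ be the point of $\mathcal N_j$ nearest to the projection of $z$ onto $\BB$, with
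ties broken by a fixed order. Let $[z]_0=0$. Then
\begin{equation}\label{eq:round}
\|[z']_j-z\|\le r_j+\|z'-z\|\qquad(z\in\BB,\ z'\in\R^d).
\end{equation}

\begin{lemma}[Uniform Bound over the RKHS Ball]\label{lem:uniform}
Let Assumption~\ref{ass} hold with $B=1$, and let $\sigma_1\ge\sigma_2\ge\cdots$ satisfy
$0<\sigma_j\le r_j$. Give $P=f\#\mu$ and $Q=f\#\hmu_n$ the Gaussian labelling
$Y_j=[Z+\beta(\sigma_j^2)]_j$, $\zeta_j=\|\beta(\sigma_j^2)\|$, where $\beta$ is a
Brownian motion in $\R^d$ independent of $Z$. With probability at least $1-\alpha$,
\[
\Delta_j\lesssim\frac{r_j^{-d}+\sigma_j^{-2}+\log(1/\alpha)}n
\qquad\text{for all }f\in\F\text{ and }j\ge1.
\]
\end{lemma}

The term $\sigma_j^{-2}$ is the price of optimizing over $\F$, and it is the reason why
$\bd$ appears in \eqref{eq:exponents} in place of $d$. Define
\[
R_N=\begin{cases}\kappa^{-s/2}\,(\kappa^s/N)^{\gamma},&p<\bd+2,\\[2pt]
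\kappa\log(eN)/N,&p\ge\bd+2,\end{cases}
\qquad
E_N(\alpha)=\kappa^{-s/2}\left(\frac{\kappa^s\log(1/\alpha)}N\right)^{(p\wedge2)/2}.
\]

\begin{theorem}[Finite-sample Guarantee]\label{thm:upper}
Let $p>1$ and $d<2p$. Suppose that Assumption~\ref{ass} holds and that $\mu$ satisfies a
projection Poincar\'e inequality with constant $\kappa B$, $\kappa\ge1$. For
$\alpha\in(0,1)$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:one}
\KPW(\hmu_n,\mu)\le CB^{p/2}\big(R_n+E_n(\alpha)\big).
\end{equation}
If $\nu$ satisfies the same inequality and $N=n\wedge m$, then with probability at least
$1-2\alpha$,
\begin{equation}\label{eq:two}
\Big|\KPW(\hmu_n,\hnu_m)^{1/p}-\KPW(\mu,\nu)^{1/p}\Big|
\le C\sqrt B\,\big(R_N+E_N(\alpha)\big)^{1/p}.
\end{equation}
The constant $C$ depends only on $(p,d)$.
\end{theorem}

For fixed $\kappa$, the term $R_N^{1/p}$ is the rate in Table~\ref{tab}. The term
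$E_N(\alpha)^{1/p}$ has order $(\log(1/\alpha)/N)^{1/(2\vee p)}$, which for
$\alpha\le1/2$ is at most the order of the deviation term in \cite[Theorem~3]{WGX}. The
two lemmas and the theorem are proved in Appendix~\ref{app:upper}.

\begin{remark}
The proof of \eqref{eq:old} in \cite{WGX} takes the $\varepsilon$-covering number of $\F$
in the RKHS norm to be $\lceil1/\varepsilon\rceil$. For $\varepsilon<1$ that number is
infinite when $\HH$ is infinite-dimensional. Our argument does not use this step or any of
its consequences.
\end{remark}

\subsection{Testing Performance}
Let $\chi_N$ be the right-hand side of \eqref{eq:two}, and reject $H_0$ when
$\KPW(\hmu_n,\hnu_m)^{1/p}>\chi_N$. For distributions as in Theorem~\ref{thm:upper}, the
type-I risk is at most $2\alpha$. The type-II risk is also at most $2\alpha$ once
$\KPW(\mu,\nu)^{1/p}>2\chi_N$. For $p=2$ and fixed $(B,\kappa,\alpha)$, a separation
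$\varepsilon$ is thus detected with $O(\varepsilon^{-7/2})$ samples if $d=3$, and with
$O(\varepsilon^{-3})$ samples if $d\le2$. The rate \eqref{eq:old} gives
$O(\varepsilon^{-4})$.

\section{LOWER BOUNDS}\label{sec:lower}

Consider the Gaussian kernel $K(x,x')=e^{-\|x-x'\|^2/2}I_d$ on $\R^D$. It satisfies
$0\preceq K(x,x')\preceq I_d$. Every $f\in\F$ is $1$-Lipschitz, because
$\|f(x)-f(x')\|^2\le2-2e^{-\|x-x'\|^2/2}$. Let $\mathcal P_{D,\kappa}$ be the set of
distributions on $\R^D$ that satisfy a Poincar\'e inequality with constant $\kappa$. By
Remark~\ref{rem:lip}, its members meet the hypotheses of Theorem~\ref{thm:upper} and those
of \cite[Theorem~3]{WGX}.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $p>1$ and $d<2p$. Assume $1\le\kappa\le n^{1/s}$ if $p<\bd+2$, and
$1\le\kappa\le n^{1/3}$ otherwise. There is a dimension $D$ such that every estimator
$\tilde\mu$ based on $n$ samples satisfies
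\[
\PP\big(\KPW(\tilde\mu,\mu)\ge cR_n\big)\ge\tfrac12
\qquad\text{for some }\mu\in\mathcal P_{D,\kappa}.
\]
Moreover, for some $\mu=\nu\in\mathcal P_{D,\kappa}$ and all $m\ge n$, we have
$\E\,\KPW(\hmu_n,\hnu_m)\ge cR_n/2$. If $d\ge2$ and $p<d+2$, one can take $D=d$.
\end{theorem}

In this range of $\kappa$ we have $E_n(1/e)\le R_n$, so integrating \eqref{eq:one} gives
$\E\,\KPW(\hmu_n,\mu)\lesssim R_n$. Hence $R_n$ is optimal in both $n$ and $\kappa$.

The proof is in Appendix~\ref{app:lower}. The hard distributions consist of many atoms,
each joined to a common center by a path. The paths carry enough mass to give a Poincar\'e
inequality, but too little to absorb the sampling fluctuations of the atoms cheaply. When
$p<2$ and $d\ge2$, the paths end in approximations to fractal curves of dimension $p$.
There is no room for such curves on the line, which accounts for the two values of $s$.

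\begin{remark}[The Remaining Cases]\label{rem:rest}
If $d\ge2p$ or $p=1$, the exponent in \eqref{eq:old} cannot be improved. Let $\mu$ be the
image of the uniform law on a small cube in $\R^d$ under the map $\Psi^{-1}$ of
Appendix~\ref{app:lower}. It satisfies a Poincar\'e inequality, and some $f\#\mu$ is
uniform on a cube. A volume argument shows that every $n$-point measure is at
$W^{1/p}$-distance $\gtrsim n^{-1/d}$ from $f\#\mu$. Comparing means gives
$\E\,W(f\#\hmu_n,f\#\mu)^{1/p}\gtrsim n^{-1/2}$. We make no new claim in these cases.
\end{remark}

\section{CONCLUSION}\label{sec:conc}

Under the hypotheses of \cite{WGX}, the empirical KPW distance converges polynomially
faster than $N^{-1/(2p)}$ whenever $p>1$ and $d<2p$, and Table~\ref{tab} gives the exact
worst-case rates. Two questions remain. First, as in \cite{WGX}, the statistic is the
global maximum over $\F$, and the power of a test that uses a local maximizer is not
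covered. Second, Theorem~\ref{thm:lower} concerns estimation and the size of the statistic
under $H_0$. It does not identify the smallest separation that an arbitrary test can
detect.

\appendix

\section{PRELIMINARY TECHNICAL RESULTS}

We use four standard facts.
\begin{itemize}
\item \emph{Kantorovich duality} \cite{San}. For $P,Q$ on $\BB$ there are an optimal
coupling $\pi$ and continuous functions $\varphi,g$ on $\BB$ with
$g(y)-\varphi(x)\le\|x-y\|^p$, with equality on the support of $\pi$.
\item \emph{Entropy inequality} \cite{BLM}. For probability measures $\lambda,\lambda'$
and bounded $F$, we have $\lambda'F\le\mathrm{KL}(\lambda'\|\lambda)+\log\lambda e^F$.
\item \emph{Fano's inequality} \cite{Tsy}. Suppose that $H\ge16$ distributions are
$2\varepsilon$-separated in a pseudometric and that their pairwise divergences satisfy
$n\,\mathrm{KL}\le\frac14\log H$. Then any estimator based on $n$ samples has, under one
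of them, error at least $\varepsilon$ with probability at least $1/2$.
\item \emph{Varshamov--Gilbert bound}. There are at least $e^{J/8}$ subsets of
$\{1,\dots,J\}$ whose pairwise symmetric differences have size at least $J/4$. (Take a
maximal family and apply Hoeffding's inequality.)
\end{itemize}

\begin{lemma}[Lipschitz Test Functions]\label{lem:lip}
Let $P$ have Poincar\'e constant $M$. Let $u$ be bounded and Lipschitz, with
$\|\nabla u\|\le\omega$ Lebesgue-a.e.\ for a bounded upper semicontinuous $\omega$. Then
$\Var_P(u)\le MP\omega^2$. If $P$ is supported in $\BB$, the hypotheses are needed only
near $\BB$.
\end{lemma}
\begin{proof}
The mollification of $u$ at radius $\varepsilon$ converges uniformly to $u$. Its gradient
at $z$ has norm at most $\sup_{\|z'-z\|\le\varepsilon}\omega(z')$, which decreases to
$\omega(z)$. Apply dominated convergence. For the last claim, first multiply $u$ by a
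smooth cutoff equal to one near $\BB$.
\end{proof}

\begin{lemma}[A Regular Potential]\label{lem:potential}
Let $P,Q$ be distributions on $\BB$ and $w=W(P,Q)$. There are $\psi:\R^d\to\R$ and a
$1$-Lipschitz $\rho:\R^d\to[0,\infty)$ such that $w\le Q\psi-P\psi$, $P\rho^p\le w$,
$Q\rho^p\le w$, and
\begin{equation}\label{eq:regular}
|\psi(z)-\psi(z')|\lesssim\|z-z'\|\,\big(\rho(z)+\|z-z'\|\big)^{p-1}
\qquad(z,z'\in\R^d).
\end{equation}
\end{lemma}
\begin{proof}
Take $\pi,\varphi,g$ from Kantorovich duality and define
\[
\rho(z)=\min_{(x,y)\in\operatorname{supp}\pi}\|z-x\|\vee\|z-y\|,\qquad
\psi(z)=\min_{x\in\BB}\big\{\varphi(x)+2^p\|z-x\|^p\big\}.
\]
For $(x,y)\in\operatorname{supp}\pi$ we have $\rho(x)\vee\rho(y)\le\|x-y\|$, which gives
the moment bounds. On $\BB$ we have $g\le\psi\le\varphi$, so
$w=Qg-P\varphi\le Q\psi-P\psi$.

Fix $z$. Let $x_*$ attain $\psi(z)$ and let $(x,y)$ attain $\rho(z)$. Then
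\begin{align*}
\varphi(x_*)+2^p\|z-x_*\|^p&\le\varphi(x)+2^p\rho(z)^p,\\
\varphi(x)\le g(y)&\le\varphi(x_*)+2^{p-1}\|z-x_*\|^p+2^{p-1}\rho(z)^p.
\end{align*}
Adding these inequalities gives $\|z-x_*\|\le3\rho(z)$. Using $x_*$ as a competitor for
$\psi(z')$, we get
$\psi(z')-\psi(z)\le p2^p\|z-z'\|(3\rho(z)+\|z-z'\|)^{p-1}$. Exchange $z$ and $z'$ and use
$\rho(z')\le\rho(z)+\|z-z'\|$ to obtain \eqref{eq:regular}.
\end{proof}

\begin{lemma}[Random Swaps]\label{lem:swap}
Let $\mathsf M$ be a Markov kernel with a finite output set, and put
$\mathsf S=\sum_y\sup_z\mathsf M(z,y)$. Fix $n$ pairs $(z_i,z_i')$ and swap the members of
each pair independently with probability $1/2$. Let $a$ and $a'$ be the averages of
$\mathsf M(z,\cdot)$ over the resulting first and second members. Then
$\E\exp(n\Delta(a,a')/8)\le e^{\mathsf S/4}$.
\end{lemma}
\begin{proof}
Let $m_y=\sum_i(\mathsf M(z_i,y)+\mathsf M(z_i',y))$, discard outputs with $m_y=0$, and
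put $u_i(y)=(\mathsf M(z_i,y)-\mathsf M(z_i',y))/\sqrt{m_y}$. Then
$n\Delta(a,a')=\|\sum_i\varepsilon_iu_i\|^2$ with independent uniform signs
$\varepsilon_i$. The matrix $U=\sum_iu_iu_i^{\mathrm T}$ has trace at most $\mathsf S$.
By Cauchy--Schwarz,
\[
\langle u_i,b\rangle^2\le2\sum_y\big(\mathsf M(z_i,y)+\mathsf M(z_i',y)\big)b_y^2/m_y ,
\]
so $U\preceq2I$. Therefore
\[
\E e^{\|\sum\varepsilon_iu_i\|^2/8}=\E e^{\langle G,\sum\varepsilon_iu_i\rangle/2}
\le\E e^{G^{\mathrm T}UG/8}=\det(I-U/4)^{-1/2}\le e^{\operatorname{tr}U/4}.\qedhere
\]
\end{proof}

The next construction is classical \cite{Ass}. We include it to record the position of the
curve in the cube.

\begin{lemma}[Von Koch Curve]\label{lem:koch}
For $1<p<2$ and $d\ge2$ there is a curve $\phi:[0,1]\to[0,1]^d$ with $\phi(0)=0$,
\[
\|\phi(u)-\phi(u')\|\asymp|u-u'|^{1/p},\qquad
\operatorname{dist}\big(\phi(u),\partial[0,1]^d\big)\gtrsim u^{1/p}.
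\]
\end{lemma}
\begin{proof}
Let $T$ be a planar isosceles triangle with base from $0$ to $1$ and equal sides of length
$2^{-1/p}\in(1/2,1/\sqrt2)$. Its base angle $\theta$ is less than $\pi/4$. Let $F_0,F_1$
be the similarities of ratio $2^{-1/p}$ that map $T$ into itself, with $F_0(0)=0$,
$F_1(1)=1$, and $F_0(1)=F_1(0)$ equal to the apex. The triangles $F_0T$ and $F_1T$ meet
only at the apex, where an angle $\pi-4\theta>0$ separates them. By the contraction
principle there is a continuous curve $\phi$ in $T$ from $0$ to $1$ with
$\phi(u/2)=F_0\phi(u)$ and $\phi((1+u)/2)=F_1\phi(u)$.

Since $0\notin F_1T$, scaling gives $\|\phi(u)\|\asymp u^{1/p}$. Likewise
$\|\phi(u)-\phi(1)\|\asymp(1-u)^{1/p}$. For $u\le1/2\le u'$, the angular separation gives
\[
\|\phi(u)-\phi(u')\|\asymp\|\phi(u)-\phi(\tfrac12)\|+\|\phi(u')-\phi(\tfrac12)\|
\asymp|u-u'|^{1/p}.
\]
A general pair reduces to this case by rescaling the smallest dyadic interval that
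contains it. Finally, apply a linear map that sends the two nonzero vertices of $T$ to
linearly independent points of $(0,1/2)^d$. Every coordinate of a point $z$ in the image
of $T$ lies in $[c\|z\|,1/2]$, which gives the last estimate.
\end{proof}

\section{TECHNICAL PROOFS IN SECTION~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:transport}}

Take $\psi,\rho$ from Lemma~\ref{lem:potential}, write $\bE=\E_P+\E_Q$, and let
$\mathcal G_j=\{\rho(Z)\le r_j,\ \zeta_j\le r_j\}$. Define
\[
\psi_j(y)=\E_P[\psi(Z)\mid Y_j=y,\mathcal G_j],\qquad
e_j=|\psi(Z)-\psi_j(Y_j)|,\qquad v_j^2=\E_P[e_j^2\one_{\mathcal G_j}],
\]
with $\psi_j(y)=\psi(y)$ if the conditioning event is null. The number $\psi_j(y)$ is an
average of $\psi$ over points within $2r_j$ of $y$. Hence \eqref{eq:regular} gives
$e_j\lesssim(r_j+\zeta_j)\rho(Z)^{p-1}+(r_j+\zeta_j)^p$ under both laws. It follows that
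\begin{equation}\label{eq:ej}
e_j\one_{\mathcal G_j}\lesssim r_j^p,\qquad
e_j\one_{\mathcal G_j^c}\lesssim(r_j+\zeta_j)\rho(Z)^{p-1}+\zeta_j^p\one\{\zeta_j>r_j\}.
\end{equation}
In particular, $v_j\lesssim r_j^p$ and $\bE e_j\to0$.

\medskip\noindent\emph{Step 1: telescoping.}
Let $I_j=\psi_j(Y_j)-\psi_{j-1}(Y_{j-1})$. Since $\psi_0(Y_0)$ is constant,
$w\le\sum_{j\ge1}|\E_QI_j-\E_PI_j|$. Fix $j$, and let $a,b$ be the laws of $(Y_{j-1},Y_j)$
under $\PP_P,\PP_Q$. Regard $\chi=|a-b|/(a+b)\in[0,1]$ as a function of $(Y_{j-1},Y_j)$,
so that $\bE\chi^2=\Delta_j$. From $a+b\le2a+|a-b|$ we get $|a-b|\le2\chi a+\chi^2(a+b)$.
As $I_j$ is a function of $(Y_{j-1},Y_j)$ and $|I_j|\le e_{j-1}+e_j$,
\[
|\E_QI_j-\E_PI_j|\le\sum_{i\in\{j-1,j\}}\big(2\E_P[\chi e_i]+\bE[\chi^2e_i]\big).
\]
For both values of $i$ we have $\Delta_j\le\delta_i^2$. By Cauchy--Schwarz and
\eqref{eq:ej}, the event $\mathcal G_i$ contributes
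$\lesssim v_i\delta_i+r_i^p\delta_i^2$. Its complement contributes at most
$3\bE[\chi e_i\one_{\mathcal G_i^c}]$, which we bound with \eqref{eq:ej}. H\"older's
inequality and the independence of $\zeta_i$ and $Z$ give
\[
\bE\big[\chi(r_i+\zeta_i)\rho(Z)^{p-1}\big]
\le(\bE\chi^p)^{1/p}\big(2w\,\E(r_i+\zeta_i)^q\big)^{1/q}
\lesssim r_i\delta_i^{2/(2\vee p)}w^{1/q}.
\]
Cauchy--Schwarz and the bound $\E[\|G\|^{2p}\one\{\|G\|>x\}]\lesssim e^{-x^2/4}$ give
$\bE[\chi\zeta_i^p\one\{\zeta_i>r_i\}]\lesssim\epsilon_i\delta_i$. Since $\delta_i^2\le2$,
we also have $\sum_ir_i^p\delta_i^2\lesssim\Gamma^p$. Summing over $j$,
\[
w\lesssim\Gamma w^{1/q}+\Gamma^p+\sum_i(v_i+\epsilon_i)\delta_i .
\]
Young's inequality now gives \eqref{eq:transport}.

\medskip\noindent\emph{Step 2: local variances.}
For real or complex $u$, define the seminorm $v_j(u)$ by
\[
v_j(u)^2=\sum_y\PP_P(Y_j=y,\mathcal G_j)\Var\big(u(Z)\mid Y_j=y,\mathcal G_j\big).
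\]
Then $v_j=v_j(\psi)$ and $v_j(u)^2\le\Var_P(u)$. Two points $z,z'$ drawn from the same
conditional law satisfy $\|z-z'\|\le4r_j$ and $\rho(z)\vee\rho(z')\le r_j$. Hence
$|\psi(z)-\psi(z')|\le\Lambda:=Cr_j^p$. We wrap $\psi$ around a circle and cut it off
where $\rho$ is large:
\[
u=\Lambda\,\min\{1,(2-\rho/r_j)_+\}\,e^{\mathrm i\psi/\Lambda}.
\]
For $z,z'$ as above, $|u(z)-u(z')|\ge\frac12|\psi(z)-\psi(z')|$. A variance is half the
mean squared difference of two independent copies, so $v_j\le2v_j(u)$.

By \eqref{eq:regular}, $\|\nabla\psi\|\lesssim\rho^{p-1}$ a.e. The gradient of the cutoff
has norm at most $1/r_j$ and vanishes outside $\{r_j\le\rho\le2r_j\}$. Thus
$\|\nabla u\|\lesssim\rho^{p-1}\one\{\rho\le2r_j\}$ a.e. Applying Lemma~\ref{lem:lip} to
the real and imaginary parts of $u$ yields
\[
v_j^2\lesssim\kappa\int_{\{\rho\le2r_j\}}\rho^{2p-2}\,\mathrm dP .
\]
If $p\le2$, then $2p-2\le p$, and Jensen's inequality gives (i). If $p>2$, then
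$\sum_{j:\,r_j\ge\rho/2}r_j^{2-p}\lesssim\rho^{2-p}$ for $\rho>0$, which gives (ii).

For (iii), fix $b>0$ and let $\psi^+(z)=\int_0^z\psi'(x)\one\{\rho(x)\ge b\}\,\mathrm dx$.
The function $\psi-\psi^+$ is $Cb^{p-1}$-Lipschitz, so
$v_j(\psi-\psi^+)\lesssim r_jb^{p-1}$. By Lemma~\ref{lem:lip} and $p<2$,
\[
v_j(\psi^+)^2\lesssim\kappa\int_{\{\rho\ge b\}}\rho^{2p-2}\,\mathrm dP\le\kappa b^{p-2}w .
\]
Take $b^p=\kappa w/r_j^2$, or let $b\to0$ if $w=0$. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

Fix $j\ge1$. Given $Z+\beta(\sigma_j^2)=z$, the pair $(Y_{j-1},Y_j)$ has a law
$\mathsf M(z,\cdot)$ that does not depend on the law of $Z$. For $j=1$ it is the point
mass at $(0,[z]_1)$, so $\mathsf S\le|\mathcal N_1|$. For $j\ge2$ it is the law of
\[
\big([z+(\sigma_{j-1}^2-\sigma_j^2)^{1/2}G]_{j-1},\ [z]_j\big).
\]
Whatever $z$ is, these two points are within $r_{j-1}(2+\|G\|)$ of each other. A ball of
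this radius contains at most $(5+2\|G\|)^d$ points of $\mathcal N_{j-1}$. In both cases,
therefore, $\mathsf S\le|\mathcal N_j|\,\E(5+2\|G\|)^d\lesssim r_j^{-d}$.

Add an independent ghost sample, pair its points with those of the original sample, and
condition on the pooled points $x_1,\dots,x_{2n}$. Let $\mathbf K=(K(x_i,x_l))_{i,l}$, and
let $\mathbf C$ be $\mathbf K$ with its diagonal blocks replaced by $I_d$. Then
$\mathbf C\succeq\mathbf K$ by Assumption~\ref{ass}. For $f\in\F$, the vector
$\mathbf f=(f(x_i))_i$ satisfies
\[
\langle\mathbf f,\mathbf b\rangle^2
=\Big\langle f,\sum_iK_{x_i}b_i\Big\rangle_\HH^2
\le\mathbf b^{\mathrm T}\mathbf C\mathbf b\qquad\text{for all }\mathbf b .
\]
Hence $\mathbf f=\mathbf C^{1/2}\mathbf u$ with $\|\mathbf u\|\le1$. Let
$\xi\sim N(0,\sigma_j^2\mathbf C)$. The law of $\mathbf f+\xi$ has Kullback--Leibler
divergence at most $1/(2\sigma_j^2)$ from the law of $\xi$, and each block of $\xi$ has
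law $N(0,\sigma_j^2I_d)$.

For a swap pattern $\varepsilon$ and $\mathbf z\in(\R^d)^{2n}$, let
$F_\varepsilon(\mathbf z)=n\Delta(a,a')/8$, in the notation of Lemma~\ref{lem:swap}. Let
$\Delta_j^\varepsilon(f)$ be the value of $\Delta_j$ for the images under $f$ of the two
swapped samples. Convexity of $\Delta$ and the entropy inequality give
\[
\frac n8\Delta_j^\varepsilon(f)\le\E_\xi F_\varepsilon(\mathbf f+\xi)
\le\frac1{2\sigma_j^2}+\log\E_\xi e^{F_\varepsilon(\xi)} .
\]
The right-hand side does not depend on $f$. Exponentiate, and apply Lemma~\ref{lem:swap}
for each fixed $\xi$:
\[
\E_\varepsilon\exp\Big(\frac n8\sup_{f\in\F}\Delta_j^\varepsilon(f)\Big)
\le\exp\Big(\frac1{2\sigma_j^2}+\frac{\mathsf S}4\Big).
\]
Swapping preserves the joint law of the two samples, and the ghost empirical distribution
has mean $\mu$. By Jensen's inequality, the same bound holds for
$\E\exp(\frac n8\sup_f\Delta_j)$. Apply Markov's inequality at level $2^{-j}\alpha$, sum
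over $j$, and note that $j\le r_j^{-d}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Both $R_n$ and $E_n(\alpha)$ are nonincreasing in $n$, so \eqref{eq:two} follows from
\eqref{eq:one} and the triangle inequality. To prove \eqref{eq:one}, take $B=1$ and put
$t=\log(1/\alpha)$ and $\tau=t/n$. For $f\in\F$ write $P=f\#\mu$, $Q=f\#\hmu_n$ and
$w=W(P,Q)$. The events on which we bound $w$ do not depend on $f$.

We first record a bound that needs no Poincar\'e inequality. With $r_j=\sigma_j=2^{-j}$,
Lemma~\ref{lem:uniform} gives $\delta_j^2\lesssim r_j^{-\bd}(1+t)/n$. We also have
$\Gamma\lesssim\sum_jr_j\delta_j^{1/p}$ and $v_j+\epsilon_j\lesssim r_j^p$. Since
$\bd<2p$, both series in \eqref{eq:transport} converge geometrically. Thus, with
probability at least $1-\alpha$,
\begin{equation}\label{eq:slow}
\KPW(\hmu_n,\mu)\lesssim\sqrt{(1+t)/n}.
\end{equation}

\subsubsection*{The case $p<\bd+2$}

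Define
\[
h=1\wedge(\kappa^s/n)^{1/(\bd+2s)},\qquad\delta=h^{-\bd/2}n^{-1/2},\qquad
\mathcal E=h^p\delta+E_n(\alpha).
\]
Then $n^{-\gamma}\le h^p\delta\le R_n$, and
\begin{equation}\label{eq:balance}
(h/\sqrt\kappa)^s\le\delta,\qquad\text{with equality if }h<1 .
\end{equation}
We must show that $w\lesssim\mathcal E$. Take $r_1=h/2$ if $s=q$, which includes $p=2$,
and $r_1=1/2$ otherwise. Use the labelling of Lemma~\ref{lem:uniform} with
\[
\sigma_j^2=\frac{r_j^2}{8(p+1)\big(1+\log_+(r_j/h)\big)} .
\]
This sequence decreases, and $\epsilon_j\le r_j^p(1\wedge h/r_j)^{p+1}$. On the event of
that lemma,
\begin{equation}\label{eq:deltaj}
\delta_j\lesssim\delta\,(h/r_{j+1})^{\bd/2}\big(1+\log_+(r_{j+1}/h)\big)^{1/2}+\sqrt\tau
\qquad(j\ge0).
\end{equation}
If $r_j>h$, then $r_{j+1}\ge h/2$, and so $\delta_j\lesssim\delta+\sqrt\tau$. If
$r_j\le h$, then $r_{j+1}=r_j/2$.

\medskip\noindent\emph{Fine scales and Gaussian tails.}
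Since $v_j\lesssim r_j^p$ and $p>\bd/2$,
\[
\sum_{r_j\le h}(v_j+\epsilon_j)\delta_j+\sum_{r_j>h}\epsilon_j\delta_j
\lesssim h^p(\delta+\sqrt\tau).
\]
This is $\lesssim\mathcal E$. Indeed, Young's inequality, the bound $p(q\vee2)\ge p+s$ and
\eqref{eq:balance} give
\[
h^p\sqrt\tau\le\kappa^{-s/2}\big(h^{p(q\vee2)}+(\kappa^s\tau)^{(p\wedge2)/2}\big)
\le\mathcal E .
\]

\medskip\noindent\emph{Coarse scales.}
Let $\Sigma=\sum_{r_j>h}v_j\delta_j$. This sum is empty if $h=1$, so we may assume
equality in \eqref{eq:balance}. There are three cases.
\begin{itemize}
\item If $s=q$, only $j=0$ occurs, and $(\sqrt\kappa\,\delta)^p=h^p\delta$. By
Lemma~\ref{lem:transport}(i),
\[
\Sigma\lesssim w^{1/q}\sqrt\kappa\,(\delta+\sqrt\tau)\lesssim w^{1/q}\mathcal E^{1/p}.
\]
\item If $p>2$, then $\kappa\delta=h^2$ and $0<p-2<\bd$. By Cauchy--Schwarz,
Lemma~\ref{lem:transport}(ii) and \eqref{eq:deltaj},
\[
\Sigma^2\lesssim\kappa w\sum_{r_j>h}r_j^{p-2}\delta_j^2
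\lesssim\kappa w\,(h^{p-2}\delta^2+\tau)=w\,\mathcal E .
\]
\item If $p<2$ and $d=1$, then $\kappa\delta=h^2$ and $0<2/p-1<1=\bd/2$. By
Lemma~\ref{lem:transport}(iii) and \eqref{eq:deltaj},
\[
\Sigma\lesssim(\kappa w)^{1/q}\big(h^{2/p-1}\delta+\sqrt\tau\big)
\lesssim w^{1/q}\mathcal E^{1/p}.
\]
\end{itemize}

\medskip\noindent\emph{The term $\Gamma$.}
We have $\gamma<p/\bd$, and $\gamma<1$ because $p<\bd+s$. Fix $\theta$ with
$\gamma/p<\theta<1/(p\vee\bd)$. If $r_{j+1}=r_j/2$, then \eqref{eq:deltaj}, $h\ge1/n$ and
$\delta_j^2\le2$ give
\[
\delta_j^{2/(2\vee p)}\lesssim\big(r_j^{-\bd}\log(en)/n\big)^\theta+\tau^{1/(2\vee p)} .
\]
Since $\bd\theta<1$, these indices contribute
$\lesssim n^{-\gamma/p}+\tau^{1/(2\vee p)}\lesssim\mathcal E^{1/p}$ to $\Gamma$. The only
other possible index is $j=0$, with $s=q$ and $h<1$. It contributes
$\delta_0\lesssim\sqrt\kappa(\delta+\sqrt\tau)\lesssim\mathcal E^{1/p}$, as above.

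Substituting into \eqref{eq:transport} gives
$w\lesssim\mathcal E+w^{1/q}\mathcal E^{1/p}+\sqrt{w\mathcal E}$, and hence
$w\lesssim\mathcal E$.

\subsubsection*{The case $p\ge\bd+2$}

Here we use a bounded labelling, so that all scales together cost only one logarithm.
Since $w\le2^p$, we may assume $t\le n$. Let $r_j=2^{-j}$, $J=\lceil\log_2(2n)\rceil$ and
$\ell=\lceil n^{2p+2}\rceil$. Draw an $n\times\ell$ array of i.i.d.\ points from $\mu$,
with empirical distribution $\mu'$. Realize the sample by choosing one entry from each
row, uniformly and independently. By \eqref{eq:slow}, with probability at least
$1-\alpha/2$,
\begin{equation}\label{eq:array}
\KPW(\mu',\mu)\lesssim\ell^{-1/2}\le n^{-p-1}.
\end{equation}
Condition on an array that satisfies \eqref{eq:array}.

\medskip\noindent\emph{Encoding the projector.}
Given $f\in\F$, start from $g=0$ and run stages $j=1,\dots,J$, with
$b_j=r_j/(2\sqrt d)$. During stage $j$, as long as some array point $x$ and some signed
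coordinate vector $e$ satisfy $\langle f(x)-g(x),e\rangle>b_j$, replace $g$ by
$g+b_jK_xe$. Since $\|K_xe\|_\HH\le1$, each update lowers $\|f-g\|_\HH^2$ by at least
$b_j^2$. The numbers $k_j$ of updates in the stages therefore satisfy
\begin{equation}\label{eq:budget}
\sum_{j\le J}k_jr_j^2\le4d .
\end{equation}
Let $g_j$ be the function at the end of stage $j$, and put $y_j(x)=[g_j(x)]_j$ and
$y_0=0$. On the array, $\|g_j-f\|\le r_j/2$, and so $\|y_j-f\|\le3r_j/2$ by
\eqref{eq:round}. Hence $\|y_j-y_{j-1}\|\le5r_j$ there, and the map $(y_{j-1},y_j)$ takes
$\lesssim r_j^{-d}$ values.

The history of the first $j$ stages determines this map. It is a word of length
$j+k_1+\dots+k_j$ in an alphabet of size $A=2dn\ell+1$, where one letter marks the end of
a stage. The set of possible words depends only on the array. Fix such a word, and let
$\Delta_j'$ be the value of $\Delta$ on the laws of $(y_{j-1},y_j)$ under $\mu'$ and
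$\hmu_n$. A second independent choice from each row gives a ghost sample whose empirical
distribution has mean $\mu'$. Jensen's inequality and Lemma~\ref{lem:swap} then give
$\E\exp(n\Delta_j'/8)\le\exp(Cr_j^{-d})$. Take a union bound in which a word of length $k$
has weight $(2A)^{-k}$. With conditional probability at least $1-\alpha/2$, for all
$f\in\F$ and $j\le J$,
\begin{equation}\label{eq:words}
n\Delta_j'\lesssim r_j^{-d}+(j+k_1+\dots+k_j)\log(en)+t .
\end{equation}

\medskip\noindent\emph{The labelling.}
Under $\PP_Q$, draw $x\sim\hmu_n$ and let $Z=f(x)$. Under $\PP_P$, draw $x\sim\mu'$ and
couple $Z\sim P$ optimally with $f(x)$. In both cases put $Y_j=y_j(x)$ if $j\le J$ and
$\|Z-f(x)\|\le r_J/2$, and put $Y_j=[Z]_j$ otherwise. Then $\|Y_j-Z\|\le2r_j$, so this is
a bounded labelling. By \eqref{eq:array} and Markov's inequality,
$\PP_P(\|Z-f(x)\|>r_J/2)\lesssim1/n$. As $\Delta$ is Lipschitz,
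$\Delta_j\le\Delta_j'+C/n$ for $j\le J$. For $j>J$ we use $\Delta_j\le2$.

Since $p-2\ge\bd$, inequalities \eqref{eq:words} and \eqref{eq:budget} give
\[
\sum_{j\ge0}r_j^{p-2}\delta_j^2
\lesssim\frac{J+t}n+\frac{\log(en)}n\sum_{j\le J}r_j^2(j+k_1+\dots+k_j)+r_J^2
\lesssim\frac{\log(en)+t}n=:\mathcal E' .
\]
Consequently $\Gamma=\sum_jr_j^{2/p}(r_j^{p-2}\delta_j^2)^{1/p}\lesssim(\mathcal E')^{1/p}$.
By \eqref{eq:transport}, Cauchy--Schwarz and Lemma~\ref{lem:transport}(ii),
$w\lesssim\mathcal E'+\sqrt{\kappa w\mathcal E'}$. Thus
$w\lesssim\kappa\mathcal E'=R_n+E_n(\alpha)$. \qed

\section{TECHNICAL PROOFS IN SECTION~\ref{sec:lower}}\label{app:lower}

\subsection{A Family of Poincar\'e Distributions}

Let $\Psi(x)=e^{-\|x\|^2/2}x$. Expanding $e^{\langle x,x'\rangle}$ shows that
$K(x,x')-\langle\Psi(x),\Psi(x')\rangle I_d$ is a positive semi-definite kernel. Hence,
for every $A\in\R^{d\times D}$, the function $A\Psi$ belongs to $\HH$ and has norm at most
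the Frobenius norm $\|A\|_F$. On the ball of radius $1/2$, the Jacobian of $\Psi$ is
$e^{-\|x\|^2/2}(I-xx^{\mathrm T})\succeq I/2$. The radial map $\Psi$ therefore has a
$2$-Lipschitz inverse $\Psi^{-1}$ on the ball of radius $1/4$.

Fix an integer $J$ and $\delta\in(0,1]$. For $S\subseteq\{1,\dots,J\}$, let $\lambda_S$ be
the following law of $\omega=(i,u)\in\{0,\dots,J\}\times[0,3]$. The time $u$ is uniform and
independent of $i$. Each index $i\ge1$ has probability $(1+\delta\one\{i\in S\})/(4J)$,
and $i=0$ receives the remaining mass, which is at least $1/2$. Bounding $\mathrm{KL}$ by
$\chi^2$ gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\lambda_S\|\lambda_{S'})\le\delta^2,\qquad
\mathrm{KL}(\lambda_{\{i\}}\|\lambda_{\{i'\}})\le\delta^2/J .
\end{equation}
Below we choose piecewise linear curves $\Phi_i:[0,3]\to\R^D$, with $\Phi_0\equiv0$, such
that
\begin{equation}\label{eq:energy}
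\Phi_i(0)=0,\qquad\sup_u\|\Phi_i(u)\|\lesssim1,\qquad
\int_0^3\|\Phi_i'(u)\|^2\,\mathrm du\lesssim\kappa .
\end{equation}
Write $\Phi(\omega)=\Phi_i(u)$. For a small constant $c_0$, put
$\tilde\Phi_i=\Psi^{-1}(c_0\Phi_i)$, and let $\mu_S$ be the law of $\tilde\Phi_i(u)$ under
$\lambda_S$. For smooth $g$, Cauchy--Schwarz gives
\[
\big(g(\tilde\Phi_i(u))-g(0)\big)^2
\le4c_0^2\int_0^3\|\Phi_i'\|^2\ \int_0^3\|\nabla g(\tilde\Phi_i)\|^2 .
\]
Averaging over $\lambda_S$ shows that $\mu_S\in\mathcal P_{D,\kappa}$ if $c_0=c_0(p,d)$ is
small enough. By data processing, \eqref{eq:kl} also holds for the $\mu_S$.

To separate $\mu_S$ from $\mu_{S'}$, let $U=S\setminus S'$ and
$g_U(i,u)=\one\{i\in U\}\vartheta(u)$. Here $\vartheta:[0,3]\to[0,1]$ vanishes on $[0,1]$
and equals one on $[2,3]$, so that $\lambda_Sg_U-\lambda_{S'}g_U\ge\delta|U|/(12J)$.
Suppose that there are $h>0$, a matrix $A$ with $\|A\|_F\lesssim1$, and a function
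$\eta\ge0$ such that, for all $\omega,\omega'$,
\begin{equation}\label{eq:dual}
g_U(\omega)-g_U(\omega')\le Ch^{-p}\|A\Phi(\omega)-A\Phi(\omega')\|^p+\eta(\omega'),
\qquad\lambda_{S'}\eta\le\frac{\delta|U|}{24J}.
\end{equation}
By disintegration, every coupling of $(A\Phi)\#\lambda_S$ and $(A\Phi)\#\lambda_{S'}$
comes from a coupling of $\lambda_S$ and $\lambda_{S'}$. Integrate \eqref{eq:dual} against
the latter, and note that $(A\Psi)\#\mu_S=(c_0A\Phi)\#\lambda_S$. This gives
\begin{equation}\label{eq:sep}
\KPW(\mu_S,\mu_{S'})\gtrsim h^p\delta|U|/J .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout, $\delta'=\delta/100$.

\subsubsection*{The case $p<\bd+2$}

Choose
\[
1/h=\big\lceil5(n/\kappa^s)^{1/(\bd+2s)}\big\rceil,\qquad J=h^{-\bd},\qquad
\delta=(h/\sqrt\kappa)^s .
\]
Then $J\ge25$, $n\delta^2\le J/32$ and $h^p\delta\asymp R_n$. Take a Varshamov--Gilbert
family of $H\ge e^{J/8}\ge16$ sets. By \eqref{eq:kl}, it satisfies the divergence
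condition in Fano's inequality. For two distinct members we may assume $|U|\ge J/8$, after
exchanging them. By \eqref{eq:sep}, it remains to construct curves that satisfy
\eqref{eq:energy} and the first part of \eqref{eq:dual}, with
$\lambda_{S'}\eta\le\delta/192$.

If $d\ge2$, take $D=d$ and $A=I_d$. Divide $[0,1]^d$ into $J$ cubes $z_i+[0,h]^d$. During
$[0,1]$, let $\Phi_i$ run from $0$ to $z_i$ along edges of the cubes, at speed at most
$d$. Since $d\ge2$, these edges avoid the interior of every cube. The rest of the curve
depends on $p$.

\medskip\noindent\emph{(a) $d\ge2$ and $p\ge2$.}
During $[1,1+\delta']$, let $\Phi_i$ move at constant velocity to the center of its cube,
and let it stay there. The energy of this move is $\lesssim h^2/\delta=\kappa$. Take
$\vartheta=\one\{u\ge1+\delta'\}$ and $\eta=\one\{1<u<1+\delta'\}$, so that
$\lambda_{S'}\eta=\delta/300$. Suppose that $g_U(\omega)=1$ and
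$g_U(\omega')=\eta(\omega')=0$. Then $\Phi(\omega)$ is the center of a cube whose interior
does not contain $\Phi(\omega')$. The two points are at least $h/2$ apart, which proves
\eqref{eq:dual}.

\medskip\noindent\emph{(b) $d\ge2$ and $p<2$.}
Let $\phi_\ell$ be the piecewise linear interpolation, at multiples of $1/\ell$, of the
curve in Lemma~\ref{lem:koch}. It lies in $[0,1]^d$, satisfies
$\|\phi_\ell-\phi\|_\infty\lesssim\ell^{-1/p}$, and has speed $\lesssim\ell^{1/q}$. Put
$\vartheta(u)=1\wedge(u-1)_+$ and
\[
\Phi_i(u)=z_i+h\,\phi_\ell(\vartheta(u))\qquad(u\ge1).
\]
To check \eqref{eq:dual}, we may assume $\omega=(i,u)$ with $i\in U$ and $u>1$. If
$\omega'=(i,u')$ with $u'\ge1$, the first estimate of Lemma~\ref{lem:koch} gives
\[
|\vartheta(u)-\vartheta(u')|\lesssim h^{-p}\|\Phi(\omega)-\Phi(\omega')\|^p+1/\ell .
\]
For every other $\omega'$, the point $\Phi(\omega')$ lies outside the interior of cube
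$i$. The second estimate of Lemma~\ref{lem:koch} then gives the same bound for
$\vartheta(u)$. So \eqref{eq:dual} holds with $\eta\equiv C_1/\ell$, where $C_1$ does not
depend on $\ell$. Take $\ell=\lceil192C_1/\delta\rceil$. The speed of $\Phi_i$ after time
$1$ is $\lesssim h\delta^{-1/q}=\sqrt\kappa$, so \eqref{eq:energy} holds.

\medskip\noindent\emph{(c) $d=1$.}
Now $J=h^{-2}$. Take $D=J+1$, with orthonormal basis $e_0,\dots,e_J$. Let $\Phi_i(u)=ue_i$
on $[0,1]$. During $[1,1+\delta']$, let $\Phi_i$ move at constant velocity to $e_i+he_0$,
and let it stay there. Then \eqref{eq:energy} holds. Take $\vartheta,\eta$ as in (a), and
\[
A=\Big(e_0+h\sum_{i\in U}e_i\Big)^{\mathrm T},\qquad\|A\|_F\le\sqrt2 .
\]
We have $A\Phi=2h$ where $g_U=1$, and $A\Phi\le h$ where $g_U=\eta=0$. This proves
\eqref{eq:dual}.

\subsubsection*{The case $p\ge\bd+2$}

Put $x=n/\kappa^2\ge n^{1/3}$, $\delta=1/\kappa$, $h=1$ and
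$D=J=\lceil16x/\log(ex)\rceil$. Use the $J$ singletons as the sets $S$. We have $J\ge16$
and $J\ge\sqrt{ex}$, so
\[
n\delta^2/J\le\tfrac1{16}\log(ex)\le\tfrac14\log J .
\]
By \eqref{eq:kl}, Fano's inequality applies. Let $\Phi_i$ stay at $0$ until time $1$, move
at constant velocity to $e_i$ during $[1,1+\delta']$, and stay there. Its energy is
$100\kappa$. For $U=\{i\}$, take $Az=(z_i,0,\dots,0)$, take $\vartheta$ as in (a), and let
$\eta$ be the indicator of $\{i\}\times(1,1+\delta')$. Then $\|A\Phi\|=1$ where $g_U=1$,
$A\Phi=0$ where $g_U=\eta=0$, and $\lambda_{S'}\eta=\delta/(1200J)$. So \eqref{eq:dual}
holds, and \eqref{eq:sep} gives
\[
\KPW(\mu_S,\mu_{S'})\gtrsim\delta/J\asymp\kappa\log(ex)/n\asymp R_n .
\]

In both cases, Fano's inequality for the pseudometric $\KPW^{1/p}$ proves the first claim
of the theorem. For the second claim, take the distribution $\mu$ that the first provides
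for $\tilde\mu=\hmu_n$, and let $\nu=\mu$. By Kantorovich duality, $\KPW(\hmu_n,\cdot)$ is
a supremum of affine functionals. Jensen's inequality therefore gives
\[
\E\,\KPW(\hmu_n,\hnu_m)\ge\E\,\KPW(\hmu_n,\mu)\ge cR_n/2 .
\]
This completes the proof. \qed

\end{document}
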